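# A Harmonic Threshold for Session Envy and Proportionality in Online Modular EV Fast Charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular fast charging stations share indivisible power modules among electric vehicles (EVs) that come and go. Saner, Soh, and Varvitsiotis gave an online policy that, when all requests are high, keeps envy over a charging session within one module-slot of energy. We ask whether every EV can also receive its proportional share over the session, up to a shortfall independent of the session length. We show that the two goals conflict and determine the trade-off. Let $n$ be the number of ports and $H_n$ the $n$th harmonic number. Under a cap of one module, no Pareto efficient online policy that always keeps envy within $C$ module-slots guarantees more than a fraction $C/(H_n-1+C/n)$ of the proportional share, even with randomization. The one-module-slot bound is thus incompatible with session proportionality from three ports on. Conversely, under the same high-demand condition, a queue in which newcomers start with a debt keeps envy within $C$ and guarantees a fraction $\min(1,C/H_{n-1})$, for arbitrary arrivals, departures, and caps. This locates the least envy compatible with proportionality to within one module-slot. Without the high-demand condition, for non-increasing charge curves satisfying a slope condition, the threshold is $\ln n+O(M)$, where $M$ is the number of modules a port can take.

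## I. Introduction

Fast charging stations (FCSs) often have more port capacity than their grid connection can supply. In a modular FCS, power comes in indivisible modules, which a controller reassigns in every time-slot. The controller sees the current requests, but it knows neither the charge curves nor the departure times.

Saner, Soh, and Varvitsiotis [1] built a fairness framework for this setting on three axioms: envy-freeness, Pareto efficiency, and proportionality. Their policy Fair-Opap-M is envy-free up to one module (EF1) and Pareto efficient in each slot. It is also proportional if the cap is not too tight. Since drivers care about the whole session, they extend the first axiom to sessions. They prove that, under high demand, a persistent queue limits envy to one *module-slot*, the energy of one module over one slot.

Envy compares an EV with a neighbor, whereas proportionality promises it an amount of energy. One would expect the second guarantee to follow from the first. For a fixed population with additive utilities, EF1 implies proportionality up to one item [2], and taking turns should repair the rounding losses of single slots.

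This expectation fails when the population changes. Suppose that a station has three ports and one available module. A long-staying EV is joined every three slots by two visitors, each of which leaves once it is served. The controller cannot know that their needs are small. To keep envy within one module-slot, it must serve both visitors before serving the long-staying EV twice. That EV then receives one module-slot per period, although its share is at least $\frac13+\frac13+\frac12=\frac76$. Its loss grows without bound.

This paper determines how much envy must be tolerated to prevent such losses. The answer is logarithmic in the number of ports.

### A. Related Work

The closest work is [1], from which we take the model, the round structure of Fair-Opap-M, and the comparison of counterfactual trajectories. It does not consider proportionality over a session.

Repeated, temporal, and online fair division of indivisible items [3]–[5] mostly keep the agents fixed. Arriving agents have been studied for divisible resources [6]. The survey [7] notes that the model of fixed indivisible resources with arriving and departing agents had not been considered, partly because positive results are hard to obtain.

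Tracking fractional shares with integral allocations is the subject of the carpool problem [8], [9] and of online apportionment [10]. For arbitrary shares, the optimal deterministic deviation is $(n-1)/2$ [10]. Applied to ports under high demand, that result gives a bounded shortfall with envy at most $2(n-1)$. We reduce this envy to $\lceil H_{n-1}\rceil$, which is optimal to within one.

Harmonic bounds are classical in leaky-bucket and cup games [11], and our lower bound borrows their device of discarding whoever has just been served. Those games bound a backlog and place no constraint on envy. When the number of units varies between steps, as it does here, their optimal backlog is $\Theta(n)$ [12].

Fair queueing distinguishes pairwise fairness [13] from lag behind a fluid share, and the two are closely related while the set of active flows is fixed [14]. The scheduler of [15] handles departures by adjusting its reference clock. Making newcomers wait is also an old idea, found in Kleinrock's selfish round robin [16] and in the start debit of the Linux CFS scheduler. Our contribution is to determine how long the wait must be, and to show that no online policy can do essentially better.

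### B. Contributions

- **An impossibility.** Under a cap of one module, a Pareto efficient online policy with envy at most $C$ guarantees at most a fraction $C/(H_n-1+C/n)$ of the proportional share. For deterministic policies that are also EF1, the resulting threshold applies to the max-min fair share in well-provisioned stations as well.
- **A nearly matching policy.** Under the high-demand condition of [1], a *debt queue* has envy at most $C$ and guarantees a fraction $\min(1,C/H_{n-1})$ of both shares, up to $4C$ module-slots. The underlying theorem applies to any pool of identical indivisible units shared by a changing population.
- **General requests.** For tapering charge curves (Definition 1), envy $H_{n-1}+4M$ suffices for the full proportional share. Envy $M\lceil H_{n-1}\rceil$ suffices for the full max-min share, and this result extends to curves that also rise, at the cost of a curve-dependent factor.

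Section II sets up the model and Section III states the impossibility. Sections IV and V present the policies, and Section VI concludes. The theorems are proved in the Appendix.

## II. Preliminaries

We write $H_k=1+\frac12+\dots+\frac1k$ and $[x]^+=\max(x,0)$. Power is measured in modules and energy in module-slots.

### A. System Model and Problem Setting

The station has $n\ge2$ ports, each accepting at most $M$ modules. In slot $t$, there are $m_t$ available modules and $n_t\le n$ connected EVs. EV $i$ has battery size $B_i$, target energy $x_i^{\max}\le B_i$, and charge curve $\psi_i:[0,B_i]\to(0,M]$, which includes the port limit. It requests $r_{i,t}=\psi_i(x_{i,t-1})$ and receives an integer number $m_{i,t}$ of modules. Its stored energy becomes

$$x_{i,t}=\min\{x_{i,t-1}+\min(r_{i,t},m_{i,t}),\;x_i^{\max}\}.$$

An EV leaves when it reaches its target. Our positive results also allow it to unplug earlier.

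An *online policy* sees only the caps, connected sets, and requests up to the current slot. An allocation is *EF1* if $\min(r_{i,t},m_{i,t})\ge\min(r_{i,t},m_{j,t}-1)$ for all connected $i,j$. It is *Pareto efficient* if no feasible allocation raises some $\min(r_{i,t},m_{i,t})$ without lowering another. A policy has these properties if its allocations have them in every slot.

A slot has *high demand* if

$$r_{i,t}\ge\lceil m_t/n_t\rceil\quad\text{for every connected EV }i.\tag{1}$$

This is the condition of [1, Theorem 4].

**Definition 1 (Regular and tapering curves).** For $\theta\ge0$, the curve $\psi_i$ is *$\theta$-regular* if, for all $x<y$,

$$\psi_i(x)-\psi_i(y)\le y-x\qquad\text{and}\qquad\psi_i(y)\le\psi_i(x)\,e^{\theta(y-x)/B_i}.\tag{2}$$

It is *tapering* if it is $0$-regular.

The first inequality is the slope condition of [1, Theorem 3] in our units. The second holds with $\theta=0$ for non-increasing curves, and with some finite $\theta$ for every positive Lipschitz curve.

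### B. Envy and Shares over a Session

A *window* of EV $i$ is an interval of slots $[t_0,t_1]$ during which it is connected. A *benchmark* is a sequence $g=(g_t)$, where $g_t(r)$ is the power absorbed in slot $t$ at request $r$. It defines the trajectory

$$y_{t_0-1}=x_{i,t_0-1},\qquad y_t=\min\{y_{t-1}+g_t(\psi_i(y_{t-1})),\;x_i^{\max}\}.$$

The *gap* of $i$ against $g$ is $y_{t_1}-x_{i,t_1}$. As in [1], the behavior of all other EVs is held fixed in this comparison. We use three benchmarks.

1. **Another EV's allocation:** $g_t(r)=\min(r,m_{j,t})$, where $j$ is connected throughout the window. The gap is the *envy* of $i$ toward $j$. Its positive part is the session envy of [1] before normalization, here allowed on any shared window.
2. **The proportional share:** $g_t(r)=\min(r,m_t)/n_t$. This is the power promised by the proportionality axiom of [1].
3. **The max-min share:** $g_t(r)=f(r,\omega_{i,t})$, defined next.

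Let $\omega_{i,t}=\min(\lceil r_{i,t}\rceil,w_t)$, where $w_t$ is chosen so that these numbers sum to $\min(m_t,\sum_i\lceil r_{i,t}\rceil)$. This is progressive filling applied to the rounded requests. A fractional number of modules is realized by time-sharing, so $f(r,\cdot)$ is the linear interpolation of $\min(r,\cdot)$ between consecutive integers. For integer requests, $f(r_{i,t},\omega_{i,t})$ is exactly the power that the policy Fair-Opap-C of [1] would allocate in a continuously adjustable station.

At the actual request, the max-min share is the larger one:

$$f(r_{i,t},\omega_{i,t})\ge\min(r_{i,t},m_t)/n_t.\tag{3}$$

Indeed, either $\omega_{i,t}=\lceil r_{i,t}\rceil$ and the left side is $r_{i,t}$, or $\omega_{i,t}\ge m_t/n_t$. In the second case, (3) holds because $f(r,\cdot)$ is concave, non-decreasing, and zero at zero.

**Definition 2 (Session guarantees).** On a class of instances, a policy *has envy at most $C$* if the envy is at most $C$ for every ordered pair and every shared window. For $\alpha\le1$, it *guarantees a fraction $\alpha$ of a share $g$ up to $D$* if every gap against $\alpha g$, in every window, is at most $D$. We omit "up to $D$" when some finite $D$ works for the whole class. A policy is *session proportional* if it guarantees the full proportional share. For randomized policies, the bounds must hold with probability one.

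## III. The Conflict Between Session Envy and Proportionality

**Theorem 1.** Let $C$ and $P$ be positive integers.

(a) Let $m_t=1$ in every slot, and consider instances in which every curve is identically $1$. Suppose that a Pareto efficient online policy, possibly randomized, has envy at most $C$ on these instances. Then on one of them, almost surely, some EV receives $PC$ module-slots in a window in which each of its two shares is at least $P(H_n-1+C/n)$.

(b) Let $M\ge2$ and $m_t=(M-1)n+1$ in every slot. Suppose that a deterministic online policy is EF1 and Pareto efficient, and has envy at most $C$ on instances with tapering curves. Then on one such instance, in a window of at most $P(C+n-1)$ slots, some EV has a gap of at least
$$P\big(H_n-1-C(1-1/n)\big)$$
against its max-min share.

*Proof.* See Appendix A.

In both parts, the shortfall grows linearly with time unless

$$C\ge\frac{n}{n-1}(H_n-1).\tag{4}$$

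For $n\ge3$, this excludes $C=1$. With ten ports and $C=1$, the EV in part (a) receives less than half of its proportional share.

The two parts cover different regimes. If $m_t\ge M+n-1$, which is Assumption 1 of [1], then Fair-Opap-M is proportional in every slot. For regular curves this carries over to sessions, by Lemma 5 below with $E=0$. A loss against the proportional share can therefore be forced only under a tighter cap, as in part (a). The station in part (b) satisfies that assumption, and there the loss is against the max-min share.

## IV. The Debt Queue: A Nearly Optimal Policy Under High Demand

The visitors in Theorem 1 receive more than their share and leave before the others can recover it. The remedy is to collect this amount in advance. Algorithm 1 maintains a list in which each member $j$ has an integer debt $\delta_j\ge0$.

> **Algorithm 1: Debt queue with integer parameter $C\ge1$.**
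>
> **Leave($j$):** Delete $j$ from the list.
>
> **Join($j$):** While the list is nonempty and its first member has positive debt, reduce that debt by one and move that member to the end. Then append $j$ with debt $C-1$.
>
> **Serve($k$):** Rank the members by increasing debt, breaking ties by list position. Serve the first $k$ and add one to each of their debts.

For $C=1$, this serves in the same order as the persistent queue of [1]. The loop in Join takes linear time if the smallest debt is first subtracted from all debts.

In each step $t$, arbitrary members leave, then arbitrary members join, and then Serve($k_t$) is called. Here $0\le k_t\le s_t$, where $s_t$ is the size of the list. Let $z_{j,t}=1$ if $j$ is served in step $t$, and $z_{j,t}=0$ otherwise, including when $j$ is absent.

**Theorem 2.** Suppose that the list never has more than $n$ members, where $n\ge2$, and let $\alpha=\min(1,C/H_{n-1})$. Let $I$ be an interval of steps throughout which $i$ remains a member. Then

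$$\sum_{t\in I}(z_{j,t}-z_{i,t})\le C\quad\text{for every }j,\tag{5}$$

even if $j$ leaves and rejoins, and

$$\sum_{t\in I}\Big(\alpha\,\frac{k_t}{s_t}-z_{i,t}\Big)\le4C.\tag{6}$$

*Proof.* See Appendix B.

The main work lies in (6). When several members are served at once, a newcomer may be served before it has paid its debt and then leave. Groups of newcomers may also overlap, which lowers the value of what each of them pays. The proof controls both effects with a potential defined by a maximization over future population sizes.

The *single-queue policy* keeps all connected EVs in one debt queue. In a high-demand slot, it gives $\lfloor m_t/n_t\rfloor$ modules to every EV and assigns the remaining $k_t$ modules by Serve($k_t$). In any other slot, it runs Fair-Opap-M in an arbitrary order and calls Serve($0$). It is an instance of Fair-Opap-M, so the per-slot guarantees of [1] apply.

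**Corollary 1.** In every window consisting of high-demand slots, the single-queue policy has envy at most $C$. In such windows it guarantees a fraction $\min(1,C/H_{n-1})$ of both shares, up to $4C$.

*Proof.* If EV $i$ reaches its target in the window, all its gaps are non-positive. Otherwise (1) implies that it gains exactly $\sum_t m_{i,t}$. It would gain at most $\sum_t m_{j,t}$ under the allocation of $j$, and at most $\alpha\sum_t m_t/n_t$ under either scaled share. Now apply (5) and (6). ∎

The instances of Theorem 1(a) have high demand in every slot, so the two results combine.

**Corollary 2 (The trade-off).** Consider Pareto efficient online policies on instances with $n$ ports, arbitrary caps, and high demand in every slot. For either share, the best fraction $\alpha^*$ that can be guaranteed with envy at most $C$ satisfies

$$\min\Big(1,\frac{C}{H_{n-1}}\Big)\le\alpha^*\le\min\Big(1,\frac{C}{H_n-1+C/n}\Big).$$

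The least positive integer envy bound $C^*$ compatible with the full share satisfies

$$\Big\lceil\frac{n(H_n-1)}{n-1}\Big\rceil\le C^*\le\lceil H_{n-1}\rceil.$$

The bounds on $C^*$ differ by at most one. They give $C^*=1$ for two ports, $C^*=2$ for three or four ports, and $C^*=3$ for nine to eleven ports. The last range includes the ten ports of the case study in [1].

## V. Debt-Opap: Online Policy for General Charge Curves

Without (1), an EV need not compete in every round of Fair-Opap-M, and its last module may be only partly useful. Algorithm 2 therefore keeps a separate debt queue $Q_\ell$, with parameter $C$, for each round $\ell$.

> **Algorithm 2: Debt-Opap, slot $t$.**
>
> 1. Set $R\leftarrow m_t$, and set $m_{i,t}\leftarrow0$ for every connected EV.
> 2. For $\ell=1,\dots,M$:
>    - Let $\mathcal U_\ell$ be the set of connected EVs with $\lceil r_{i,t}\rceil\ge\ell$.
>    - Make $\mathcal U_\ell$ the membership of $Q_\ell$, using the necessary Leave operations and then the necessary Join operations.
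>    - Set $k\leftarrow\min(R,|\mathcal U_\ell|)$ and call Serve($k$) on $Q_\ell$.
>    - Give one module to each served EV, and set $R\leftarrow R-k$.

The policy uses only the current requests and its queues. It takes $O(Mn\log n)$ operations per slot, as does Fair-Opap-M.

**Theorem 3.** Debt-Opap is EF1 and Pareto efficient, and it is proportional in every slot with $m_t\ge M+n-1$. Suppose that EV $i$ has a $\theta$-regular curve, and put $K=(1+\theta)e^\theta M$ and $\alpha=\min(1,C/H_{n-1})$. Then, in every window of $i$:

1. its envy toward any EV connected throughout the window is at most $KC$;
2. its gap against $\alpha$ times either share is at most $4KC$.

The caps, arrivals, departures, and curves of the other EVs are arbitrary.

*Proof.* See Appendix C.

For the proportional share, the dependence on $M$ can be made additive. The reason is that later rounds matter for this share only when few EVs are connected.

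The *two-queue variant* uses the parameter $\lceil H_{n-1}\rceil$ in round $1$ and keeps two queues for each round $\ell\ge2$. The first has parameter $\lceil H_{\lfloor M/(\ell-1)\rfloor}\rceil$ and handles the slots with $n_t\le M/(\ell-1)$. The second has parameter $1$ and handles the other slots. A queue, including its membership, is updated only in the slots that it handles.

**Theorem 4.** The two-queue variant has the per-slot properties of Theorem 3. On instances with tapering curves, it has envy at most $H_{n-1}+4M$ and guarantees the full proportional share up to $4(H_{n-1}+4M)$.

*Proof.* See Appendix D.

Constant curves are tapering, so (4) applies to this class. For tapering curves and arbitrary caps, the least envy of a Pareto efficient, session proportional online policy therefore lies between $H_n-1$ and $H_{n-1}+4M$.

## VI. Conclusion

When EVs come and go, small envy over sessions rules out proportionality over sessions. Under high demand, the envy needed for proportionality is $\lceil H_{n-1}\rceil$ module-slots, or one less. Below this threshold, the attainable fraction of the share is asymptotically $C/\ln n$. For tapering curves and a fixed port rating, the threshold remains $\ln n+O(1)$ without any demand condition. The debt queue attains these bounds without curve data or an optimization solver.

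These are worst-case results, and we have not measured the losses under typical traffic. Two questions remain open: the last unit in Corollary 2, and whether the factor $M$ in Theorem 3 can also be made additive for the max-min share.

## Appendix

### A. Proof of Theorem 1

Call a battery *large* if no trajectory under consideration reaches its target.

**Part (a).** EV $0$ is connected throughout and has a large battery. Time consists of $P$ periods of $C+n-1$ slots. At the start of each period, $n-1$ visitors connect, each one module-slot short of its target.

We claim that, almost surely, every visitor is served within its period. In particular, the ports are free for the next group. Consider the first period in which the claim fails, and a visitor $j$ that remains unserved with positive probability. By Pareto efficiency, the module is used in every slot. The other visitors take at most $n-2$ slots, so on this event EV $0$ takes at least $C+1$.

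Now give $j$ a large battery and cancel all later arrivals. While $j$ is unserved, the policy receives the same input through the end of the period. The event therefore has the same positive probability. On it, the envy of $j$ toward EV $0$ is at least $C+1$, a contradiction.

Hence EV $0$ receives exactly $C$ module-slots per period. The slots in which visitors are served have $n_t=n,n-1,\dots,2$, and the other $C$ slots have $n_t\le n$. Both shares equal $1/n_t$ in slot $t$, so each totals at least $H_n-1+C/n$ per period.

**Part (b).** EV $0$ has a large battery and always requests $M$. In each of $P$ phases, $n-1$ visitors connect. A visitor requests $M$ until it has once received $M$ modules, and $M-1$ afterward. The phase ends, and all its visitors leave, as soon as each has received $M$ modules once.

Every finite run of this process arises from a fixed instance. Suppose that a visitor receives $M$ modules in a slot that it starts with energy $x$. Let its curve equal $M$ up to $x$, fall linearly to $M-1$ at $x+M$, and remain constant afterward. A visitor that has not received $M$ modules gets the constant curve $M$. A visitor of a completed phase has its final energy as its target, and a visitor of an unfinished phase has a large battery. All these curves are tapering, and a deterministic policy reproduces the run on this instance.

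The requests are integers whose sum is at least $m_t$. Pareto efficiency thus forces all modules to be allocated within the requests, so some EV receives $M$. By EF1, every EV receives at least $M-1$. Hence exactly one EV receives $M$, and it is one that requested $M$.

Let $c$ be the number of slots of a phase in which this EV is EV $0$. If $c$ reached $C+1$, we could stop the run at that slot. A visitor still requesting $M$ would then have envy $C+1$. So $c\le C$, and the phase lasts at most $C+n-1$ slots.

When $s$ EVs request $M$, the max-min share of EV $0$ is $M-1+1/s$. Visitors receive $M$ modules at $s=n,\dots,2$. The gap of EV $0$ therefore grows in each phase by at least

$$H_n-1+c/n-c\ \ge\ H_n-1-C(1-1/n).\qquad∎$$

### B. Proof of Theorem 2

For distinct members $i,j$, define

$$d(i,j)=\delta_j-\delta_i+\mathbf 1[i\text{ precedes }j\text{ in the list}].$$

The following facts are immediate from the definition.

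- (F1) We have $d(i,j)+d(j,i)=1$, and $i$ is ranked ahead of $j$ exactly when $d(i,j)\ge1$.
- (F2) If $j$ is ranked ahead of $j'$, and both differ from $i$, then $d(i,j)\le d(i,j')$.
- (F3) Leave and Join do not change $d$ between continuing members. Serve adds $z_{j,t}-z_{i,t}$ to $d(i,j)$.

By (F1) and (F3), $d(i,j)$ can rise only from a value at most $0$, and can fall only from a value at least $1$. In what follows, "joined" refers to a member's most recent Join.

#### 1) Envy

**Lemma 1.** If $i$ joined before $j$, then $1\le d(i,j)\le C$ when $j$ joins, and $0\le d(i,j)\le C$ while both remain.

*Proof.* We use induction over the operations. By the hypothesis and (F1), all existing values of $d$ are at most $C$. After the loop in Join, the first member $v$ has debt zero. Every other member $i$ satisfies $\delta_i+1=d(v,i)\le C$. Thus all debts lie in $[0,C-1]$, and the newcomer $j$ has

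$$d(i,j)=C-\delta_i\in[1,C].\tag{7}$$

The rule on rises and falls then keeps $d(i,j)$ in $[0,C]$. ∎

To prove (5), split $I$ into spells of membership and absence of $j$. Absences contribute at most zero. By (F3), a spell of membership contributes the change in $d(i,j)$. For the spell containing the first step of $I$, this is at most $C$, since Lemma 1 and (F1) confine $d(i,j)$ to an interval of length $C$. Any later spell begins with $d(i,j)\ge1$. During it, $d(i,j)$ never exceeds its initial value, so the spell contributes at most zero. This proves (5).

#### 2) The share of a settled member

Fix $i$ and put $\beta=1/\alpha$, so that $\beta\ge1$ and $C\beta\ge H_{n-1}$. Define the *loss* of Serve($k$) on a list of size $s$ as $k/s-\beta$ if $i$ is served, and $k/s$ otherwise. Join and Leave have loss zero. We must show that the total loss over $I$ is at most $4C\beta$.

Call $i$ *settled* if $d(i,j)\ge0$ for every other member $j$. After the loop in Join, a settled $i$ has debt zero, because either $i=v$ or $d(i,v)=-\delta_i\ge0$. By (7), every newcomer $j$ then has $d(i,j)=C$. A settled member remains settled.

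Suppose that $i$ is settled. For $c\ge0$, let

$$N_c=1+|\{j\ne i:d(i,j)\le c\}|.$$

For $c\ge C$, this is the size of the list. A *plan* is a sequence of integers $1\le p_0\le\dots\le p_h\le N_h$, with $h\ge0$. Its value is

$$\operatorname{val}(p)=H_{p_0}-\sum_{c=1}^h\Big(\beta-1+\frac{[p_{c-1}-N_{c-1}]^+}{p_c}\Big).$$

We call the $c$th summand the *cost of stage $c$*. Informally, an adversary keeps $p_c$ members while it brings $p_{c-1}$ of them to distance at most $c-1$ from $i$. At the end, it has the remaining members served and removed one at a time. The proof does not rely on this interpretation.

Call a plan *reduced* if $p_c>N_c$ for $c<h$ and $p_h=N_h$. Any plan can be reduced without lowering its value: replace each $p_c$ by $\max(p_c,N_c)$, and cut the sequence at the first $c$ with $p_c=N_c$. Reduced plans have $h\le C$. Hence the maximum value $V$ of a plan exists and is attained by a reduced plan. Moreover, $1\le V\le H_n$.

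**Lemma 2.** While $i$ is settled, the loss of each operation is at most $V-V'$, where primes denote the state after the operation.

*Proof.* Let $p=(p_0,\dots,p_h)$ be a reduced plan of value $V'$ for the new state. We treat four cases.

*(i) Leave.* Here $N_c\ge N'_c$ for all $c$. So $p$ is a plan for the old state, with value at least $V'$.

*(ii) Serve($k$) without $i$.* The served members are ranked ahead of $i$, so their values $d(i,j)$ go from $0$ to $1$. Thus $N_0$ falls by $k$ and the other counts are unchanged. It suffices to show that lowering $N_0$ by one lowers $V$ by at least $1/s$, so assume that $k=1$.

If $h=0$, then $V'=H_{N_0-1}$, while $V\ge H_{N_0}\ge V'+1/s$. If $h\ge1$, then $p_0\ge N'_0+1=N_0$. In the old state, stage $1$ of the same plan is cheaper by $1/p_1\ge1/s$.

*(iii) Serve($k$) with $i$.* We need $V\ge V'-(\beta-k/s)$. If $k=s$, no count changes and this is clear. Otherwise, let $a\ge1$ be the least value of $d(i,j)$ among the unserved members. By (F2), members with a smaller value are served and members with a larger value are not. Hence $N_{a-1}\le k<N_a$. The values of the unserved members fall by one, which gives

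$$N'_c=N_c\ \ (c\le a-2),\qquad N'_{a-1}=N_{a-1}+N_a-k,\qquad N'_c=N_{c+1}\ \ (c\ge a).$$

If $h\le a-2$, then $p$ is a plan of the same value for the old state.

If $h=a-1$, append the entry $N_a$, which is at least $p_h=N'_{a-1}$. This gives a plan for the old state with one additional stage, whose cost is

$$\beta-1+\frac{N_a-k}{N_a}\le\beta-\frac ks.$$

If $h\ge a$, repeat the entry $p_a$. The result is a plan for the old state, because $p_h=N'_h=N_{h+1}$. The stages below $a$ keep their costs. Each stage $c>a$ becomes stage $c+1$ and keeps its cost, since $N'_{c-1}=N_c$. The cost of stage $a$ rises by $(N_a-k)/p_a$. Since $p_a\ge N'_a\ge N_a$, the inserted stage costs $\beta-1+(p_a-N_a)/p_a$. The total increase is $\beta-k/p_a\le\beta-k/s$.

*(iv) Join.* Let $s\le n$ be the new size. The counts $N_c$ with $c<C$ are unchanged, and $N_C$ rises from $s-1$ to $s$. If $h<C$, then $p$ is a plan of the same value for the old state. So assume that $h=C$. Then $p_C=s$, and $p_c\ge N_c+1\ge2$ for $c<C$. We have

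$$V'=H_{p_0}+\sum_{c=1}^C\Big(1-\frac{p_{c-1}}{p_c}\Big)+\sum_{c=1}^C\frac{N_{c-1}}{p_c}-C\beta.\tag{8}$$

Put $S=\sum_{c=1}^C N_{c-1}/(p_c-1)$.

Suppose first that $S<1$. Since $1-p_{c-1}/p_c\le H_{p_c}-H_{p_{c-1}}$, the first two terms of (8) total at most $H_s$. Since $p_c\le s$, the third is at most $(1-1/s)S$. Therefore

$$V'\le H_{s-1}+1-C\beta\le1\le V.$$

Suppose now that $S\ge1$. Choose $u$ uniformly from $\{1,\dots,s\}$ and set $q_c=p_c-\mathbf 1[u\le p_c]$. This sequence is non-decreasing, ends at $s-1$, and satisfies $q_c\ge N_c$ for $c<C$. It is thus a plan for the old state, and its value is given by (8) with $q$ in place of $p$. Direct computation gives

$$\mathbb E\,H_{q_0}=H_{p_0}-\frac1s,\qquad\mathbb E\,\frac{q_{c-1}}{q_c}=\frac{p_{c-1}}{p_c},\qquad\mathbb E\,\frac1{q_c}=\frac1{p_c}+\frac1{s(p_c-1)}.$$

For the middle identity, the ratio is unchanged when $u>p_c$. Conditionally on $u\le p_c$, its mean is $(p_{c-1}-p_{c-1}/p_c)/(p_c-1)=p_{c-1}/p_c$. Consequently,

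$$V\ge\mathbb E\operatorname{val}(q)=V'+\frac{S-1}{s}\ge V'.\qquad∎$$

By Lemma 2, consecutive operations starting from a settled state have total loss at most $H_n-1$.

#### 3) The share before settling

**Lemma 3.** Consecutive operations, each of which starts with $i$ unsettled, have total loss at most $H_{n-1}+2C-1$.

*Proof.* Let $-\kappa=\min_jd(i,j)$, so that $1\le\kappa\le C-1$. Let $q$ be the number of members attaining this minimum, and let $b$ be the number of current members that joined before $i$. By Lemma 1, $1\le q\le b$. Define

$$W=H_b+q/b+2\kappa,$$

and put $W=0$ once $i$ is settled. Then $0\le W\le H_{n-1}+2C-1$. The quantities $b$ and $\kappa$ never increase. Any operation that lowers $\kappa$ or settles $i$ therefore lowers $W$ by at least $1$, which covers its loss. It remains to consider operations that keep $\kappa$ fixed.

- A Join, or the departure of a member that joined after $i$, does not change $W$.
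- The departure of an earlier member attaining the minimum lowers $H_b$ and does not raise $q/b$.
- The departure of any other earlier member changes $W$ by $-1/b+q/(b(b-1))$. This is at most zero, since $q\le b-1$ in this case.
- If $i$ is served, then so is every $j$ with $d(i,j)\le0$. Hence $W$ is unchanged, and the loss is at most zero.
- If $i$ is not served, then (F2) and the constancy of $\kappa$ imply that $k<q$ and that $q$ falls by $k$. So $W$ falls by $k/b\ge k/s$.

In every case, the decrease of $W$ covers the loss. ∎

By Lemmas 2 and 3, the total loss over $I$ is at most

$$(H_{n-1}+2C-1)+(H_n-1)\le2H_{n-1}+2C\le4C\beta.$$

Dividing by $\beta$ gives (6). ∎

### C. Proof of Theorem 3

#### 1) Per-slot fairness

A round allocates a module only if all earlier rounds were complete. An EV with an unmet request therefore has at most one module fewer than any other EV, which gives EF1. Every allocated module has positive value to its holder, and no module is idle while a request is unmet. This gives Pareto efficiency. Finally, the allocation is that of Fair-Opap-M under a particular sorting rule. By [1, Theorem 2], every such allocation is proportional when $m_t\ge M+n-1$.

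#### 2) Sums along the actual trajectory

Let $k_t^\ell$, $s_t^\ell$, and $z_{j,t}^\ell$ refer to round $\ell$. Then $z_{j,t}^\ell=1$ exactly when $m_{j,t}\ge\ell$. Over the nonempty rounds, the fractions $k_t^\ell/s_t^\ell$ consist of ones, then at most one value in $(0,1)$, then zeros. It follows that $\omega_{i,t}=\sum_{\ell\le\lceil r_{i,t}\rceil}k_t^\ell/s_t^\ell$. For $0\le r\le r_{i,t}$, we obtain

$$\min(r,m_{j,t})=\int_0^r z_{j,t}^{\lceil u\rceil}\,du,\qquad f(r,\omega_{i,t})=\int_0^r\frac{k_t^{\lceil u\rceil}}{s_t^{\lceil u\rceil}}\,du.\tag{9}$$

For a benchmark $g$, let $\varepsilon_t=g_t(r_{i,t})-\min(r_{i,t},m_{i,t})$.

**Lemma 4.** In every window, $\sum_t\varepsilon_t\le(1+\theta)MC$ when $g$ is another EV's allocation. When $g$ is $\alpha$ times either share, $\sum_t\varepsilon_t\le4(1+\theta)MC$.

*Proof.* For $u>0$, split the slots of the window with $r_{i,t}>u$ into maximal intervals, and let $J(u)$ be their number. Each interval starts either at $t_0$ or where the request crosses $u$ upward. Hence

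$$\int_0^MJ(u)\,du=r_{i,t_0}+\sum_{t_0<t\le t_1}[r_{i,t}-r_{i,t-1}]^+\le(1+\theta)M.$$

The inequality holds because (2) gives $\psi_i(y)-\psi_i(x)\le M\theta(y-x)/B_i$ for $x<y$.

Throughout each of these intervals, $i$ belongs to $Q_{\lceil u\rceil}$. Substitute (9), exchange the sum and the integral, and apply (5) or (6) on each interval. This proves the claims for envy and for the max-min share. The claim for the proportional share follows from (3). ∎

#### 3) From sums to counterfactual trajectories

All our benchmarks, including the scaled ones, are concave, non-decreasing, and $1$-Lipschitz in $r$, and vanish at $r=0$.

**Lemma 5.** Let $g$ have these properties, let $\psi_i$ be $\theta$-regular, and let $E\ge0$. If $\sum_t\varepsilon_t\le E$ on every subinterval of a window, then the gap against $g$ in that window is at most $e^\theta E$.

*Proof.* Drop the index $i$ and put $\Delta_t=y_t-x_t$. Assume that $\Delta_{t_1}>0$. Then the actual trajectory does not reach the target in the window. Choose $\tau$ such that $\Delta_{\tau-1}\le0$ and $\Delta_t>0$ for $\tau\le t\le t_1$. By the first inequality of (2), the map $x\mapsto x+g_\tau(\psi(x))$ is non-decreasing. Hence $\Delta_\tau\le\varepsilon_\tau$.

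For $t>\tau$, put $\lambda=e^{-\theta\Delta_{t-1}/B}\in(0,1]$. The second inequality of (2) gives $r_t\ge\lambda\psi(y_{t-1})$. By monotonicity and concavity,

$$g_t(r_t)\ge\lambda\,g_t(\psi(y_{t-1}))\ge\lambda(y_t-y_{t-1}).$$

Since $1-\lambda\le\theta\Delta_{t-1}/B$, it follows that

$$\Delta_t\le a_t\Delta_{t-1}+\varepsilon_t,\qquad a_t=1+\theta(y_t-y_{t-1})/B.$$

Thus $\Delta_{t_1}\le\sum_{t=\tau}^{t_1}A_t\varepsilon_t$, where $A_t=\prod_{t<t'\le t_1}a_{t'}$. These weights are non-increasing, and $A_\tau\le e^\theta$ because $y$ rises by at most $B$. With $A_{t_1+1}=0$, summation by parts gives

$$\Delta_{t_1}\le\sum_{t=\tau}^{t_1}(A_t-A_{t+1})\sum_{t'=\tau}^t\varepsilon_{t'}\le e^\theta E.\qquad∎$$

Lemmas 4 and 5 give both session bounds of Theorem 3. ∎

### D. Proof of Theorem 4

The per-slot arguments and the identities (9) do not depend on which queue handles a round. Let $\Gamma$ be the sum of the parameters of all queues. We have

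$$\sum_{a=1}^MH_{\lfloor M/a\rfloor}=\sum_{q=1}^M\frac{\lfloor M/q\rfloor}{q}<2M,$$

and therefore

$$\Gamma=\lceil H_{n-1}\rceil+\sum_{a=1}^{M-1}\big(\lceil H_{\lfloor M/a\rfloor}\rceil+1\big)\le H_{n-1}+4M.$$

The requests of an EV with a tapering curve are non-increasing, so $J(u)\le1$ for all $u$. Each round corresponds to a unit interval of values of $u$. We apply Theorem 2 to each queue, taking as its steps the slots that it handles.

#### 1) Envy

By (5) and (9), $\sum_t\varepsilon_t\le\Gamma$ in every shared window. Lemma 5 with $\theta=0$ bounds the envy by $\Gamma$.

#### 2) Proportionality

Call the queue of round $1$ and the first queue of each later round *primary*. The primary queue of round $\ell\ge2$ has at most $\lfloor M/(\ell-1)\rfloor$ members. By the choice of parameters, (6) holds with $\alpha=1$ for every primary queue.

In slot $t$, primary queues handle exactly the rounds $1,\dots,G_t$, where

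$$G_t=\min(M,\lfloor M/n_t\rfloor+1)\ge M/n_t.$$

Put $\bar r_t=\min(r_{i,t},G_t)$. We claim that

$$f(\bar r_t,\omega_{i,t})\ge\min(r_{i,t},m_t)/n_t.$$

If $\omega_{i,t}\le G_t$, the left side equals $f(r_{i,t},\omega_{i,t})$, and (3) applies. Otherwise it equals $\bar r_t$, which is at least $r_{i,t}/n_t$. This proves the claim.

For the proportional share, (9) now gives

$$\varepsilon_t\le f(\bar r_t,\omega_{i,t})-\min(\bar r_t,m_{i,t})=\int_0^{\bar r_t}\Big(\frac{k_t^{\lceil u\rceil}}{s_t^{\lceil u\rceil}}-z_{i,t}^{\lceil u\rceil}\Big)du.$$

Fix $u$. Apart from finitely many values of $u$, the slots of a window with $\bar r_t>u$ are those in which $r_{i,t}>u$ and the primary queue handles round $\lceil u\rceil$. They form an interval of steps of that queue, throughout which $i$ is a member. Applying (6) and integrating over $u$ gives $\sum_t\varepsilon_t\le4\Gamma$. Lemma 5 with $\theta=0$ completes the proof. ∎
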